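\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Dimension-Free Cram\'er--Wold Inequality\\ for Kernel-Based Two-Sample Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel statistics such as Maximum Mean Discrepancy (MMD) are often optimized over wide feature maps, and the general error bounds for such procedures grow with the feature dimension. We remove the dimension by a deterministic inequality. If all one-dimensional projections of two distributions on a unit sphere are within Wasserstein distance $\eps$, then their Gaussian-kernel MMD is at most $\eps\exp(C\sqrt{\log(1/\eps)})$, in every dimension. This is sharp up to the value of $C$. The elementary dimension-free bound has order $\sqrt\eps$. For a general dot-product kernel, we prove that a bound $\eps^{1-o(1)}$ holds if and only if the profile of the kernel is an entire function.

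Three consequences follow for the Gaussian kernel. The uniform error of MMD over any class of normalized feature maps is governed, up to a factor $n^{o(1)}$, by the scalar Rademacher complexity of its linear read-outs. Dependence detected by the Hilbert--Schmidt Independence Criterion (HSIC) is visible, at nearly the same size, in the distance covariance of two one-dimensional projections. Finally, kernel machines can be approximated to accuracy $\delta$ by two-layer networks of norm $\exp(\Theta(\sqrt{\log(1/\delta)}))$, independently of the dimension.
\end{abstract}

\section{Introduction}

Many learning procedures select a transformation $h$ of the data by optimizing a kernel distance between two transformed distributions. Ni and Huo \cite{NH} observed that their error analysis reduces to a single problem, the concentration of the empirical distance uniformly in $h$. They gave a bound in terms of the Gaussian complexity of the vector-valued class of transformations. For transformations into $\R^d$, this complexity typically grows with $d$. For neural networks, on the other hand, width-free complexity bounds are available for scalar outputs such as $\ip{v}{h(\cdot)}$ \cite{GRS}.

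This leads to a question that involves no sampling: \emph{how well do one-dimensional projections control a kernel distance?} Let $\gamma(P,Q)$ be the Gaussian-kernel MMD, and let $W(P,Q)$ be the largest Wasserstein distance between corresponding one-dimensional projections of $P$ and $Q$. By the Cram\'er--Wold theorem, $W=0$ implies $\gamma=0$. Our main contribution is the sharp quantitative form of this implication:
\begin{equation}\label{eq:intro}
\sup_{d\ge1}\ \sup_{\substack{P,Q\text{ on }S^{d-1}\\ W(P,Q)\le\eps}}\gamma(P,Q)
=\eps\,\exp\Big(\Theta\big(\sqrt{\log(1/\eps)}\big)\Big),\qquad \eps\to0 .
\end{equation}
We obtain \eqref{eq:intro} from two-sided bounds for moment tensors of every order, so the method covers all dot-product kernels. We present the following applications.
\begin{enumerate}
\item \emph{Uniform concentration.} The uniform errors of MMD and HSIC are bounded by scalar Rademacher complexities. For MMD there is a lower bound of the same form for every class.
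\item \emph{Dimension reduction.} Small distance covariance along all pairs of directions certifies small HSIC between the full vectors.
\item \emph{Fairness and generative models.} The error bounds for MMD penalties and MMD-based adversarial training have no explicit dependence on the feature dimension.
\item \emph{Two-layer networks.} We determine the network norm needed to approximate the unit ball of the Gaussian reproducing kernel Hilbert space (RKHS).
\end{enumerate}

Section~\ref{sec:mot} gives the definitions and the motivating problems, and Section~\ref{sec:old} reviews earlier inequalities. The main results are in Section~\ref{sec:main}. Sections~\ref{sec:stat} and~\ref{sec:meth} apply them to kernel statistics and to learning methods. Section~\ref{sec:alt} explains why two simpler arguments fail, and Section~\ref{sec:con} concludes. The proofs are collected in Appendix~\ref{sec:proofs}.

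\section{Motivation}\label{sec:mot}

Throughout, $B^d$ and $S^{d-1}$ are the closed unit ball and the unit sphere of $\R^d$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the Frobenius norm of a matrix or tensor. The letters $c,C$ denote positive absolute constants that may change from line to line. Any other dependence is shown by a subscript.

\subsection{Definition of the two distances}

A \emph{profile} is a nonconstant series $\kappa(t)=\sum_{k\ge0}b_kt^k$ with $b_k\ge0$ and $\kappa(1)<\infty$. It defines the kernel $\kappa(\ip xy)$ on $B^d$. By Schoenberg's theorem \cite{Sch}, every nonconstant continuous radial kernel that is positive definite on spheres of all dimensions has this form. On the sphere, the Gaussian kernel $\exp(-\tau\|x-y\|^2/2)$ has profile $e^{\tau(t-1)}$.

\begin{definition}[MMD, \cite{Gre}]
For probability measures $P,Q$ on $B^d$, put $\mu=P-Q$ and $T_k(P,Q)=\int x^{\otimes k}\,d\mu(x)$. The MMD $\gamma_\kappa$ is given by
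\begin{equation}\label{eq:mmd}
\gamma_\kappa^2(P,Q)=\iint\kappa(\ip xy)\,d\mu(x)\,d\mu(y)=\sum_{k\ge1}b_k\|T_k(P,Q)\|^2 .
\end{equation}
Equivalently, $\gamma_\kappa$ is the supremum of $\int f\,d\mu$ over the unit ball of the RKHS.
\end{definition}

\begin{definition}[Max-sliced distance and modulus]
The max-sliced Wasserstein distance \cite{Des} is
\[
W(P,Q)=\sup\Big\{\int\phi(\ip vx)\,d(P-Q)(x):\ \|v\|=1,\ \phi:\R\to\R\text{ is $1$-Lipschitz}\Big\}.
\]
The \emph{Cram\'er--Wold modulus} of $\kappa$ is
\[
\Omega_\kappa(\eps)=\sup\{\gamma_\kappa(P,Q):\ d\ge1,\ P,Q\text{ on }B^d,\ W(P,Q)\le\eps\}.
\]
\end{definition}
The modulus is unchanged if only measures on spheres are allowed (Lemma~\ref{lem:basic}).

\subsection{Learning with wide feature maps}

Let $\mathcal H$ be a class of pairs $h=(h_{\mathcal X},h_{\mathcal Y})$ of maps into $B^d$, and write $hP$ for an image measure. We take all classes to be countable. Fair representation learning \cite{Ryc} and MMD-based adversarial networks \cite{Li} optimize $\gamma_\kappa(h_{\mathcal X}\widehat P,h_{\mathcal Y}\widehat Q)$, where $\widehat P,\widehat Q$ are estimates of $P,Q$. Their accuracy is controlled by
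\begin{equation}\label{eq:Delta}
\Delta=\sup_{h\in\mathcal H}\big|\gamma_\kappa(h_{\mathcal X}\widehat P,h_{\mathcal Y}\widehat Q)-\gamma_\kappa(h_{\mathcal X}P,h_{\mathcal Y}Q)\big| .
\end{equation}
Here $d$ is the width of a layer or the number of pixels, and it can exceed the sample size.

\subsection{Methods that inspect one direction at a time}

Dimension reduction by distance covariance \cite{YH} and max-sliced generative training \cite{Des} search over one-dimensional projections. When the search finds no large discrepancy, one would like to conclude that the multivariate discrepancy is small. Such a conclusion requires a modulus that does not deteriorate with $d$.

\section{Existing inequalities and their limitations}\label{sec:old}

\subsection{Ni and Huo (2024)}

Building on Maurer and Pontil \cite{MP}, Ni and Huo \cite{NH} bound the uniform error of $\gamma^2$, for bounded Lipschitz kernels and balanced samples, by a multiple of $\mathcal G/n+n^{-1/2}$. The Gaussian complexity $\mathcal G$ uses a separate Gaussian variable for each observation and each feature coordinate. Consider the class
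\begin{equation}\label{eq:wide}
\{d^{-1/2}(f_1,\dots,f_d):\ f_j\in\mathcal F\},
\end{equation}
where $\mathcal F=-\mathcal F$ consists of $\pm1$-valued functions. Its complexity $\mathcal G$ is $\sqrt d$ times that of $\mathcal F$. Near $\gamma=0$, the resulting bound on $\Delta$ is therefore at best of order $(d/n)^{1/4}$.

\subsection{Maurer (2016) and Chu and Raginsky (2023)}

The chain rules of Maurer \cite{Mc} and of Chu and Raginsky \cite{CR} remove the square root for smooth kernels, but they use the same kind of vector complexity. Maurer \cite{Mv} considered replacing it by the scalar complexity of linear read-outs,
\[
\mathfrak R_n(\mathcal H_{\mathcal X})=\frac1n\,\E\sup_{h}\Big\|\sum_{i=1}^n\rho_ih_{\mathcal X}(X_i)\Big\|
=\frac1n\,\E\sup_{h,\ \|v\|=1}\sum_{i=1}^n\rho_i\ip v{h_{\mathcal X}(X_i)},
\]
where the $\rho_i$ are independent random signs. He showed that this is impossible for general Lipschitz functions of $h$. For functions of one projection, the following is known.

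\begin{lemma}[{\cite[Proposition 2]{CR}}]\label{lem:CR}
Let $\mathcal F$ be a class of $[-1,1]$-valued functions. For any $x_1,\dots,x_n$,
\[
\E\sup_{f\in\mathcal F,\ \phi}\sum_{i=1}^n\rho_i\phi(f(x_i))\le C\Big(\sqrt n+\E\sup_{f\in\mathcal F}\sum_{i=1}^n\rho_if(x_i)\Big),
\]
where $\phi$ ranges over the $1$-Lipschitz functions with $\phi(0)=0$.
\end{lemma}
An earlier version with a logarithmic factor is in \cite{GRS}. Boedihardjo \cite{Boe} proved sharp dimension-free sampling bounds for $W$ itself.

\subsection{Comparisons with sliced distances}

Quantitative Cram\'er--Wold theorems for the Wasserstein distance have exponents that decay with $d$; see Bobkov and G\"otze \cite{BG} and Letrouit and M\'erigot \cite{LM}. Sliced kernel distances are studied in \cite{Nad}, and kernel and two-layer network norms are compared in \cite{Bach,DM}. For our question, the best earlier bounds that we know are the elementary ones,
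\begin{equation}\label{eq:old}
\gamma_\kappa\le\sqrt{\tau d}\;W\quad\text{(Gaussian kernel on the sphere)},\qquad \gamma_\kappa\le\sqrt{2\kappa'(1)\,W}.
\end{equation}
The first follows from Bochner's formula. The second holds because $x\mapsto\kappa(\ip xy)$ is a $\kappa'(1)$-Lipschitz function of one projection. Combined with Lemma~\ref{lem:CR}, the first brings back the factor $\sqrt d$, and the second halves the rate. We need an inequality with neither defect.

\section{Main result: A dimension-free Cram\'er--Wold inequality}\label{sec:main}

\subsection{Main result}

In the rest of the paper, $0<\eps\le1/3$ and $\ell=\log(1/\eps)$. To a profile we attach the derivative of its Borel transform,
\[
\mathcal B_\kappa(t)=\sum_{k\ge1}\frac{b_k\,t^{k-1}}{(k-1)!}.
\]

\begin{theorem}\label{thm:main}
For every profile $\kappa$,
\[
c\,\mathcal B_\kappa(c\ell)\ \le\ \Big(\frac{\Omega_\kappa(\eps)}{\eps}\Big)^2\ \le\ C\ell^3\,\mathcal B_\kappa(C\ell)+4\kappa(e^2),
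\]
where $\kappa(e^2)$ may be infinite. In particular, for the Gaussian profile $\kappa(t)=e^{\tau(t-1)}$ and all $\eps\le\eps_0(\tau)$,
\[
\eps\,e^{c\sqrt{\tau\ell}}\le\Omega_\kappa(\eps)\le\eps\,e^{C\sqrt{\tau\ell}} .
\]
\end{theorem}

Theorem~\ref{thm:main} follows from a bound for single moment tensors that is uniform in their order. Let $\Omega_k(\eps)$ be the supremum of $\|T_k(P,Q)\|$ over all $d$ and all $P,Q$ on $B^d$ with $W(P,Q)\le\eps$.

\begin{theorem}[Moment tensors]\label{thm:mom}
For every $k\ge1$,
\[
c^k\Big(1+\frac\ell k\Big)^{(k-1)/2}\ \le\ \frac{\Omega_k(\eps)}{\eps}\ \le\ C^k\Big(1+\frac\ell k\Big)^{(k+2)/2}.
\]
\end{theorem}
Theorem~\ref{thm:mom} is proved in Sections~\ref{sec:upper} and~\ref{sec:lower}, and Theorem~\ref{thm:main} in Section~\ref{sec:sum}.

\subsection{Discussion: Which kernels are controlled by projections}

\begin{corollary}[Classification]\label{cor:class}
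As $\eps\to0$,
\begin{enumerate}
\item $\Omega_\kappa(\eps)=\eps^{1-o(1)}$ if and only if $\kappa$ is entire;
\item $\Omega_\kappa(\eps)=O(\eps\ell^a)$ for some $a$ if and only if $\kappa$ is a polynomial;
\item $\Omega_\kappa(\eps)=O(\eps)$ if and only if $\kappa$ is affine.
\end{enumerate}
\end{corollary}
Smoothness, and even analyticity on $[-1,1]$, is therefore insufficient. The Gaussian kernel has exponent one, and the inverse multiquadric kernel does not.

\subsection{Discussion: Finding the direction}

The upper bound requires a direction in which a given moment tensor is visible. We construct a random one. All its projections must be of order one, so that $t^k$ can be replaced by a Lipschitz function. The value of the tensor must also be proportional to the length of the direction, since that length multiplies the Lipschitz constant.

\begin{theorem}[Sub-Gaussian direction]\label{thm:dir}
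Let $T$ be a symmetric tensor of order $k\ge2$ on $\R^d$. There are a number $D\ge1$ and a random vector $\zeta\in\R^d$ such that
\[
\E e^{\ip\zeta x}\le e^{\|x\|^2}\ \ \text{for all }x\in\R^d,\qquad \E\|\zeta\|^2\le D,\qquad
\E\big|\ip T{\zeta^{\otimes k}}\big|\ge\frac{c^kk^{k/2}}{\log^{3/2}(2d)}\,\sqrt D\,\|T\| .
\]
\end{theorem}

The essential feature is the factor $\sqrt D$, which a standard Gaussian vector does not provide. In the proof (Section~\ref{sec:dir}), we repeatedly fix the most influential remaining direction at a small random value. A commutator inequality (Lemma~\ref{lem:comm}) shows that the influences stay spread out, at the cost of only a constant factor per degree. A second martingale then follows the increments of the gradient.

Several ingredients have precedents. Dinur, Friedgut, Kindler and O'Donnell \cite{DFKO} showed that polynomials on the discrete cube with small influences take large values. Restricting influential variables is the basis of regularity lemmas for polynomials \cite{DSTW}. Our trace-of-the-square potential is modeled on stochastic localization \cite{Eld,LV}, and the rescaling of increments comes from online regression \cite{AW}.

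\section{Application of the main result to kernel-based statistics}\label{sec:stat}

The corollaries of this section and the next are proved in Section~\ref{sec:cors}.

\subsection{Maximum mean discrepancy}

Put $A_n=\sqrt n\,\Omega_\kappa(n^{-1/2})$ for $n\ge9$. Then $A_n=n^{o(1)}$ for every entire profile, and $A_n\le\exp(C_\tau\sqrt{\log n})$ for the Gaussian profile.

\begin{corollary}[Uniform concentration]\label{cor:mmd}
Let $\Delta$ be as in \eqref{eq:Delta}.
\begin{enumerate}
\item For arbitrary probability measures $\widehat P,\widehat Q$,
\[
\Delta\le\frac{\Omega_\kappa(\eps)}\eps\Big(2\eps+\sup_hW(h_{\mathcal X}\widehat P,h_{\mathcal X}P)+\sup_hW(h_{\mathcal Y}\widehat Q,h_{\mathcal Y}Q)\Big).
\]
\item Let $\widehat P,\widehat Q$ be the empirical measures of independent i.i.d.\ samples of sizes $m,n\ge9$. With probability at least $1-\delta$,
\begin{align*}
\Delta\le{}& CA_m\big(\mathfrak R_m(\mathcal H_{\mathcal X})+m^{-1/2}\big)+CA_n\big(\mathfrak R_n(\mathcal H_{\mathcal Y})+n^{-1/2}\big)\\
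&+\sqrt{2\kappa(1)\big(m^{-1}+n^{-1}\big)\log(1/\delta)}.
\end{align*}
\item If, in addition, $P=Q$ and $h_{\mathcal X}=h_{\mathcal Y}$ for all $h\in\mathcal H$, then
\[
\E\Delta\ge\tfrac12\sqrt{b_1}\,\big(\mathfrak R_m(\mathcal H_{\mathcal X})-m^{-1/2}\big).
\]
\end{enumerate}
\end{corollary}

Part 1 assumes nothing about the sampling, so it also applies to dependent, reweighted or deterministic data. For the class \eqref{eq:wide}, $\mathfrak R_n$ equals the Rademacher complexity of $\mathcal F$. If that has order $n^{-1/2}$, then Part 2 gives $\Delta\le n^{-1/2+o(1)}$ for the Gaussian kernel and $m=n$, at every width. The bound of \cite{NH} has order $(d/n)^{1/4}$ in the same setting.

\subsection{Hilbert--Schmidt independence criterion and distance covariance}

For random vectors on unit spheres, let $\mathrm{HSIC}$ be the squared MMD between their joint law and the product of its marginals, for the product of two Gaussian kernels with parameter $\tau$. Let $\widehat{\mathrm{HSIC}}$ be its plug-in estimate from $n\ge9$ i.i.d.\ pairs. Let $\mathcal V$ denote distance covariance \cite{SR}.

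\begin{corollary}[Dependence]\label{cor:hsic}
\leavevmode
\begin{enumerate}
\item Let $X$ and $Y$ take values in unit spheres of any dimensions. If $\mathcal V(\ip uX,\ip vY)\le\eps$ for all unit vectors $u,v$, then
\[
\mathrm{HSIC}(X,Y)^{1/2}\le\eps\,e^{C_\tau\sqrt\ell}.
\]
\item For every class of pairs of sphere-valued maps, with HSIC evaluated at $(h_{\mathcal X}(X),h_{\mathcal Y}(Y))$,
\[
\E\sup_h\big|\widehat{\mathrm{HSIC}}{}^{1/2}-\mathrm{HSIC}^{1/2}\big|\le e^{C_\tau\sqrt{\log n}}\big(\mathfrak R_n(\mathcal H_{\mathcal X})+\mathfrak R_n(\mathcal H_{\mathcal Y})+n^{-1/2}\big).
\]
\end{enumerate}
\end{corollary}
By Part 1, dependence that HSIC detects cannot be spread so thinly that all pairs of projections miss it.

\subsection{The modulus of common kernels}

Table~\ref{tab} lists examples. The first four rows follow from Theorem~\ref{thm:main}, from \eqref{eq:old}, and from $\|T_1\|\le W$. In the last row, $\gamma_\kappa^2$ is the energy distance on the sphere. Its profile is $\frac12$-H\"older, which gives $\gamma_\kappa^2\le2\sqrt{2W}$. Point masses at $e_1$ and $(1-\eps)e_1$ attain this order.

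\begin{table}[ht]
\centering
\caption{Order of the modulus. Constants depend on the kernel.}\label{tab}
\begin{tabular}{llll}
\toprule
Kernel & Profile & Lower bound & Upper bound\\
\midrule
Bilinear & $t$ & $\eps$ & $\eps$\\
Polynomial & $(1+t)^q$ & $\eps\,\ell^{(q-1)/2}$ & $\eps\,\ell^{(q+2)/2}$\\
Gaussian & $e^{\tau(t-1)}$ & $\eps\,e^{c\sqrt{\tau\ell}}$ & $\eps\,e^{C\sqrt{\tau\ell}}$\\
Inverse multiquadric & $(3-2t)^{-1/2}$ & $\eps^{1-c}$ & $\eps^{1/2}$\\
Distance-induced & $\sqrt2-\sqrt{2-2t}$ & $\eps^{1/4}$ & $\eps^{1/4}$\\
\bottomrule
\end{tabular}
\end{table}

The Gaussian kernel on the whole ball needs one more coordinate, because it sees $\|x\|$ and projections do not. Put $\iota(x)=(x,\|x\|^2)/\sqrt2$. The function $r\mapsto e^{-\tau r/2}$ has squared norm $e^{\tau/4}$ in the RKHS of $e^{\tau rr'}$. Hence the Gaussian MMD of $P$ and $Q$ is at most $e^{\tau/8}\gamma_\kappa(\iota P,\iota Q)$ with $\kappa(t)=e^{2\tau t}$. Our upper bounds therefore extend to unnormalized features in $B^d$ once $\|h\|^2$ is appended as a feature.

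\section{Applications in empirical kernel-based methods}\label{sec:meth}

\subsection{Fairness and generative models}

For a representation trained with an MMD penalty, the population MMD between the protected groups exceeds the empirical one by at most $\Delta$. For an adversarial network, apply \eqref{eq:Delta} to the pairs $(f\circ g,f)$, where $g$ is a generator and $f$ is a critic. An empirical minimax generator $\hat g$ then satisfies
\[
\sup_f\gamma_\kappa(f\hat gP,fQ)\le\inf_g\sup_f\gamma_\kappa(fgP,fQ)+2\Delta .
\]
These two reductions follow \cite{NH}. By Corollary~\ref{cor:mmd}, a Rademacher bound for the networks with a scalar linear output now suffices for both.

\subsection{Two-layer networks}

Let $\mathcal C_R$ be the set of finite sums $a+\sum_j\phi_j(\ip{v_j}x)$ with $\|v_j\|=1$ and $\sum_j\operatorname{Lip}(\phi_j)\le R$. Let $R_\kappa(\delta)$ be the infimum of those $R$ for which, in every dimension, each function in the unit ball of the RKHS is within $\delta$ of a member of $\mathcal C_R$, uniformly on the sphere. For the Gaussian kernel, Barron's Fourier criterion \cite{Bar} gives a norm of order $\sqrt{\tau d}$.

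\begin{corollary}[Approximation]\label{cor:net}
For every profile,
\[
R_\kappa(\Omega_\kappa(\eps))\le\frac{\Omega_\kappa(\eps)}\eps\le R_\kappa(\eps)+2 .
\]
For the Gaussian kernel, $R_\kappa(\delta)=\exp\big(\Theta(\sqrt{\tau\log(1/\delta)})\big)$ as $\delta\to0$.
\end{corollary}

\section{Alternative approaches and their shortcomings}\label{sec:alt}

\subsection{Random directions}
Bochner's formula uses uniformly random directions. If $P$ and $Q$ are two point masses, a typical direction sees a fraction of order $d^{-1/2}$ of their distance. The direction must therefore adapt to $P-Q$.

\subsection{Best rank-one approximation}
One could instead maximize $|\ip{T_k}{v^{\otimes k}}|$ over unit vectors $v$ and use the test function $t^k$ on $[-1,1]$. For $P$ uniform on $S^{d-1}$ and $Q=\delta_0$, the maximum for $k=2$ is $1/d$, while $\|T_2\|=d^{-1/2}$. This route cannot improve the exponent $1/2$. The test function must be rescaled to the width of the projected distribution, and the sub-Gaussian condition in Theorem~\ref{thm:dir} makes this possible.

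\section{Conclusion}\label{sec:con}

One-dimensional projections control a dot-product kernel distance almost linearly, in all dimensions, exactly when the profile is entire. For these kernels, uniform concentration over vector-valued classes reduces to a scalar problem. We have not matched the constants in the exponent of \eqref{eq:intro}, and for fixed $k$ the two sides of Theorem~\ref{thm:mom} differ by a factor $\ell^{3/2}$. Our lower bound concerns arbitrary pairs of measures. It does not show that the factor $A_n$ is needed for i.i.d.\ samples.

\appendix
\section{Technical Proofs}\label{sec:proofs}

Section~\ref{sec:pre} contains two preliminary lemmas. We then prove Theorems~\ref{thm:dir}, \ref{thm:mom} and~\ref{thm:main}, followed by the corollaries.

\subsection{Preliminary results}\label{sec:pre}

\begin{lemma}\label{lem:basic}
For all $P,Q$ on $B^d$,
\[
\gamma_\kappa(P,Q)\le\frac{\Omega_\kappa(\eps)}\eps\max\{\eps,W(P,Q)\}.
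\]
Moreover, $\Omega_\kappa$ is unchanged if $P$ and $Q$ are restricted to spheres.
\end{lemma}
\begin{proof}
Replacing $Q$ by $P+t(Q-P)$, with $0<t\le1$, multiplies both distances by $t$. This gives the inequality.

Next, send $x$ to $(x,\sqrt{1-\|x\|^2}\,\Theta)$, where $\Theta$ is independent and uniform on $S^{N-1}$. This increases $W$ by at most $2N^{-1/2}$. It does not decrease $\gamma_\kappa$, because each old moment tensor is a block of the new one. Apply this map after shrinking by $t<1$, let $N\to\infty$, and then let $t\to1$.
\end{proof}

Let $\mathcal T$ be the space of real polynomials in $z=(z_1,\dots,z_k)\in(\R^d)^k$ that are affine in each block $z_b$, with the monomials as an orthonormal basis. Thus $\mathcal T=(\R\oplus\R^d)^{\otimes k}$, and the inner product is invariant under orthogonal changes of basis within the blocks. For $\phi,F\in\mathcal T$, define $d\times d$ matrices by
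\[
\Gamma_b(\phi,F)_{ij}=\ip{\partial_{b,i}\phi}{\partial_{b,j}F},\qquad \Gamma_b(F)=\Gamma_b(F,F).
\]
We call $\Gamma_b(F)$ the \emph{influence matrix} of block $b$. It is positive semidefinite, with trace at most $\|F\|^2$.

\begin{lemma}[Commutator inequality]\label{lem:comm}
Let $\theta=\max_b\|\Gamma_b(F)\|_{\rm op}$. For every $\phi\in\mathcal T$,
\[
\sum_{b=1}^k\|\Gamma_b(\phi,F)\|^2\le24\,\theta\|\phi\|^2+6\sum_{b=1}^k\tr\big(\Gamma_b(F)\Gamma_b(\phi)\big).
\]
\end{lemma}
Bounding each block separately gives only $k\theta\|\phi\|^2$. It is essential for us that the constants do not depend on $k$.

\begin{proof}
We may assume that $\theta>0$ and that each $\Gamma_b=\Gamma_b(F)$ is diagonal, with entries $g_{b,i}\in[0,\theta]$. For a matrix $J$, let $J^{(b)}=\sum_{i,j}J_{ij}z_{b,i}\partial_{b,j}$. This operator acts as $0\oplus J$ on the $b$th factor of $\mathcal T$. Its adjoint is $(J^\top)^{(b)}$, operators on different blocks commute, and
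\[
\ip\phi{J^{(b)}F}=\ip J{\Gamma_b(\phi,F)},\qquad \|J^{(b)}F\|^2=\tr(J\Gamma_bJ^\top)\le\theta\|J\|^2 .
\]
For a family $K=(K_1,\dots,K_k)$ of matrices, write $[K]=\sum_bK_b^{(b)}$ and $\|K\|^2=\sum_b\|K_b\|^2$. Put $\mathcal A=4\theta I+\sum_b\Gamma_b^{(b)}$, so that $\mathcal A\succeq4\theta I$. We claim that
\begin{equation}\label{eq:claim}
\|\mathcal A^{-1/2}[K]F\|^2\le6\|K\|^2 .
\end{equation}
Granting this, take $K_b=\Gamma_b(\phi,F)$. Then $\|K\|^2=\ip\phi{[K]F}\le\ip\phi{\mathcal A\phi}^{1/2}\sqrt6\,\|K\|$, which is the lemma.

Call $K$ \emph{raising} if $(K_b)_{ij}=0$ whenever $g_{b,i}<g_{b,j}$. For fixed $b$, the vectors $\partial_{b,j}F$ are orthogonal, with squared norms $g_{b,j}$. For raising $K$ and any $\chi\in\mathcal T$, it follows that
\[
\ip\chi{[K]F}\le\sum_{b,i}\|\partial_{b,i}\chi\|\Big(\sum_j(K_b)_{ij}^2\,g_{b,j}\Big)^{1/2}
\le\Big(\sum_{b,i}g_{b,i}\|\partial_{b,i}\chi\|^2\Big)^{1/2}\|K\|\le\ip\chi{\mathcal A\chi}^{1/2}\|K\|.
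\]
Therefore
\begin{equation}\label{eq:raise}
\|\mathcal A^{-1/2}[K]F\|\le\|K\|\qquad\text{for raising }K .
\end{equation}

Now suppose that $K^\top=(K_b^\top)_b$ is raising. For any family $J$ and any $G\in\mathcal T$, the terms involving two different blocks are the same in $\|[J]G\|^2$ and in $\|[J^\top]G\|^2$, by commutation. Hence
\[
\|[J]G\|^2\le\sum_b\|J_b^{(b)}G\|^2+\|[J^\top]G\|^2 .
\]
Apply this with $G=e^{-t\mathcal A/2}F$ and $J_b=e^{-t\Gamma_b/2}K_be^{t\Gamma_b/2}$. Conjugating an operator on block $b$ by $e^{s\mathcal A}$ conjugates its matrix by $e^{s\Gamma_b}$, so we obtain
\begin{equation}\label{eq:heat}
\|e^{-t\mathcal A/2}[K]F\|^2\le e^{-4\theta t}\,\theta\|K\|^2+\|e^{-t\mathcal A/2}[R(t)]F\|^2,\qquad R(t)_b=e^{t\Gamma_b}K_b^\top e^{-t\Gamma_b}.
\end{equation}
Expand $R(t)=\sum_{r\ge0}t^rR_r/r!$, where $R_r$ has entries $(g_{b,i}-g_{b,j})^r(K_b)_{ji}$. Each $R_r$ is raising, and $\|R_r\|\le\theta^r\|K\|$. Since $\int_0^\infty t^{2r}e^{-t\mathcal A}\,dt=(2r)!\,\mathcal A^{-2r-1}$, Minkowski's inequality and \eqref{eq:raise} give
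\begin{align*}
\Big(\int_0^\infty\|e^{-t\mathcal A/2}[R(t)]F\|^2\,dt\Big)^{1/2}
&\le\sum_{r\ge0}\frac{\sqrt{(2r)!}}{r!}\,\|\mathcal A^{-r-1/2}[R_r]F\|\\
&\le\sum_{r\ge0}\frac{2^r\theta^r}{(4\theta)^r}\|K\|=2\|K\|.
\end{align*}
Integrating \eqref{eq:heat} over $t>0$ now yields $\|\mathcal A^{-1/2}[K]F\|^2\le\frac{17}4\|K\|^2$.

A general family is an orthogonal sum of a raising family and the transpose of one. By Cauchy--Schwarz, \eqref{eq:claim} holds with the constant $1+\frac{17}4\le6$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:dir}}\label{sec:dir}

We may assume that $\|T\|=1$. Let $F(z)=\ip T{z_1\otimes\dots\otimes z_k}$, so that $F\in\mathcal T$ and $\|F\|=1$. Put $\eta=1/16$ and $N=kd$, and let $\rho_1,\dots,\rho_N$ be independent random signs.

\paragraph{Step 1: An adaptive restriction.}
We construct orthonormal vectors $v_1,\dots,v_N\in(\R^d)^k$, each lying in a single block. Let $E_m$ be the orthogonal complement of $v_1,\dots,v_m$, let $\Pi_m$ be the projection onto $E_m$, and put
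\[
w_m=\eta\sum_{l\le m}\rho_lv_l,\qquad F_m(z)=F(w_m+\Pi_mz).
\]
Let $\theta_m=\max_b\|\Gamma_b(F_{m-1})\|_{\rm op}$. Choose a block $a$ and a unit eigenvector $v_m\in E_{m-1}$ of $\Gamma_a(F_{m-1})$ with eigenvalue $\theta_m$. This is possible because the influence matrices vanish on $v_1,\dots,v_{m-1}$. The vector $v_m$ is predictable, meaning that it depends only on $\rho_1,\dots,\rho_{m-1}$. We write $\E_m$ for the expectation over $\rho_m$ alone.

Let $\phi=\partial_{v_m}F_{m-1}$. It does not depend on block $a$, and $\|\phi\|^2=\theta_m$. With $F^\circ(z)=F_{m-1}(\Pi_mz)$,
\begin{equation}\label{eq:split}
F_{m-1}=F^\circ+\ip{v_m}z\,\phi,\qquad F_m=F^\circ+\eta\rho_m\phi ,
\end{equation}
and the first sum is orthogonal. Write $\Gamma_b=\Gamma_b(F_{m-1})$, $\sigma_b=\Gamma_b(\phi)$ and $K_b=\Gamma_b(\phi,F_{m-1})=\Gamma_b(\phi,F^\circ)$. For $b\ne a$, we have $\Gamma_b=\Gamma_b(F^\circ)+\sigma_b\succeq\sigma_b$. Moreover, $\sigma_a=K_a=0$, and
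\begin{equation}\label{eq:update}
\begin{aligned}
\Gamma_a(F_m)&=\Gamma_a-\theta_mv_mv_m^\top,\\
\Gamma_b(F_m)&=\Gamma_b-(1-\eta^2)\sigma_b+\eta\rho_m(K_b+K_b^\top)\qquad(b\ne a).
\end{aligned}
\end{equation}

\paragraph{Step 2: The influences decay.}
We show that, for $1\le D\le N$,
\begin{equation}\label{eq:decay}
\E\sum_{m\ge D}\theta_m^2\le\frac{4k}D .
\end{equation}
Let $\Phi_m=\sum_b\tr\Gamma_b(F_m)^2$ and $S=\sum_b\tr(\Gamma_b\sigma_b)$. Since $\tr\sigma_b^2\le\tr(\Gamma_b\sigma_b)$, equation \eqref{eq:update} and Lemma~\ref{lem:comm} give
\begin{equation}\label{eq:Phi}
\E_m\Phi_m\le\Phi_{m-1}-\theta_m^2-(1-\eta^2)S+4\eta^2(24\theta_m^2+6S)\le\Phi_{m-1}-\tfrac12\theta_m^2 .
\end{equation}
Let $V_m=\|F_m\|^2$. By \eqref{eq:split},
\[
V_m=V_{m-1}-(1-\eta^2)\theta_m+2\eta\rho_m\ip{F^\circ}\phi .
\]
As $\theta_m\le V_{m-1}$ and $\ip{F^\circ}\phi^2\le\theta_mV_{m-1}$, we have
\[
\E_mV_m^2\le V_{m-1}^2-(1-5\eta^2)\theta_mV_{m-1}.
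\]
Summing over $m$ gives $\E\sum_m\theta_mV_{m-1}\le2$.

Now $\Phi_{m-1}\le k\theta_mV_{m-1}$, and $\E\Phi_m$ is nonincreasing. Therefore
\[
D\,\E\Phi_{D-1}\le\sum_{m=1}^{D}\E\Phi_{m-1}\le2k .
\]
Summing \eqref{eq:Phi} over $m\ge D$ proves \eqref{eq:decay}.

\paragraph{Step 3: The increments of the gradient are spread out.}
Let
\[
h_m=\nabla\phi(0)=\Pi_{m-1}\nabla^2F(w_{m-1})v_m .
\]
This vector is predictable, and $\|h_m\|^2\le\theta_m$. It lies in $E_m$, because it has no component in block $a$.

Use a superscript $[r]$ for the homogeneous part of degree $r$. By \eqref{eq:split},
\[
\E_m\|F_m^{[r]}\|^2=\|F_{m-1}^{[r]}\|^2-\|\phi^{[r-1]}\|^2+\eta^2\|\phi^{[r]}\|^2 .
\]
Hence $\sum_{r\ge2}\eta^{2(r-2)}\|F_m^{[r]}\|^2$ decreases in conditional mean by exactly $\|\phi^{[1]}\|^2=\|h_m\|^2$ at step $m$. This quantity starts at $\eta^{2(k-2)}$ and ends at zero, so $\E\sum_m\|h_m\|^2=\eta^{2(k-2)}$. Consequently, there is a power of two $D\le N$ such that the integer interval $\mathcal I=[D,2D)\cap[1,N]$ satisfies
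\begin{equation}\label{eq:alpha}
\alpha:=\E\sum_{m\in\mathcal I}\|h_m\|^2\ge\frac{\eta^{2k}}{\log_2(2kd)} .
\end{equation}

Let $h_{m,b}$ be the $b$th block of $h_m$. Then $\sigma_b\succeq h_{m,b}h_{m,b}^\top$, so \eqref{eq:update} gives
\[
\E_m\Gamma_b(F_m)\preceq\Gamma_b(F_{m-1})-\tfrac12h_{m,b}h_{m,b}^\top .
\]
With the convention $\theta_{N+1}=0$, it follows that
\[
\E\Big[\sum_{m>l}h_{m,b}h_{m,b}^\top\,\Big|\,\rho_1,\dots,\rho_l\Big]\preceq2\Gamma_b(F_l)\preceq2\theta_{l+1}I .
\]
Put $U_m=\sum_{l=D}^mh_lh_l^\top$ and $U_{D-1}=0$. Using $\ip{h_m}{h_l}^2\le k\sum_b\ip{h_{m,b}}{h_{l,b}}^2$ and then \eqref{eq:decay}, we obtain
\begin{equation}\label{eq:beta}
\E\sum_{m\in\mathcal I}h_m^\top U_mh_m\le\E\sum_{l\in\mathcal I}\big(\theta_l^2+2k\theta_l\theta_{l+1}\big)\le\frac{12k^2}D .
\end{equation}

\paragraph{Step 4: A second martingale.}
Let $\vartheta=24k^2/(\alpha D)$. Let $B_m$ be the inverse on $E_m$ of $\Pi_m(I+U_m/\vartheta)\Pi_m$, extended by zero. Equivalently,
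\begin{equation}\label{eq:var}
x^\top B_mx=\max_{y\in E_m}\big\{2\ip xy-\|y\|^2-y^\top U_my/\vartheta\big\}.
\end{equation}
For $m\in\mathcal I$, define the predictable vector $q_m=B_mh_m/\sqrt\vartheta\in E_m$.

Let $B_m'$ be defined like $B_m$, with $U_{m-1}$ in place of $U_m$. Since $E_m\subset E_{m-1}$, formula \eqref{eq:var} gives $B_m'\preceq B_{m-1}$. By the Sherman--Morrison formula,
\[
B_m'-B_m=\frac{B_m'h_mh_m^\top B_m'}{\vartheta+h_m^\top B_m'h_m},\qquad
q_m=\frac{\sqrt\vartheta\,B_m'h_m}{\vartheta+h_m^\top B_m'h_m}.
\]
Hence $q_mq_m^\top\preceq B_{m-1}-B_m$, and so
\begin{equation}\label{eq:budget}
\sum_{m\in\mathcal I}q_mq_m^\top\preceq B_{D-1}\preceq I .
\end{equation}
Taking $x=y=h_m$ in \eqref{eq:var} and using \eqref{eq:beta} gives
\begin{equation}\label{eq:gain}
\E\sum_{m\in\mathcal I}\ip{h_m}{q_m}\ge\frac1{\sqrt\vartheta}\Big(\alpha-\frac{12k^2}{D\vartheta}\Big)=\frac\alpha{2\sqrt\vartheta}\ge\frac{\alpha^{3/2}\sqrt D}{10k}.
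\end{equation}

Put $w=w_{\max\mathcal I}$ and $u=\sum_{m\in\mathcal I}\rho_mq_m$. Both are martingale sums with predictable coefficients. Orthonormality of the $v_m$, inequality \eqref{eq:budget} and $\cosh t\le e^{t^2/2}$ imply, for every deterministic $y$,
\begin{equation}\label{eq:sg}
\E e^{\ip wy}\le e^{\|y\|^2/2},\qquad \E e^{\ip uy}\le e^{\|y\|^2/2},\qquad \E\|w\|^2\le D,\qquad \E\|u\|^2\le D .
\end{equation}
Since $v_m$ lies in one block, $\nabla F$ is affine along $v_m$. Thus $\nabla F(w_m)$ is a martingale with increments $\eta\rho_m\nabla^2F(w_{m-1})v_m$. As $q_m\in E_{m-1}$,
\begin{equation}\label{eq:cov}
\E\ip{\nabla F(w)}u=\eta\,\E\sum_{m\in\mathcal I}\ip{h_m}{q_m}.
\end{equation}

\paragraph{Step 5: Polarization.}
Choose an independent, uniformly random block. Let $z=(z_1,\dots,z_k)$ agree with $u$ in that block and with $w$ in the others. By multilinearity, $\E F(z)=k^{-1}\E\ip{\nabla F(w)}u$. With new independent signs $s_1,\dots,s_k$, set
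\[
\zeta=k^{-1/2}\sum_{b=1}^ks_bz_b\in\R^d .
\]
Then $\E\|\zeta\|^2\le2D/k\le D$.

Given the chosen block and the signs $s_b$, we can write $\ip\zeta x=\ip wy+\ip u{y'}$ with $\|y\|^2+\|y'\|^2=\|x\|^2$. By Cauchy--Schwarz and \eqref{eq:sg}, $\E e^{\ip\zeta x}\le e^{\|x\|^2}$.

Finally, symmetry of $T$ gives
\[
\E_s\big[s_1\cdots s_k\ip T{\zeta^{\otimes k}}\big]=k!\,k^{-k/2}F(z).
\]
By \eqref{eq:gain} and \eqref{eq:cov},
\[
\E\big|\ip T{\zeta^{\otimes k}}\big|\ge\frac{k!}{k^{k/2}}\cdot\frac{\eta\,\alpha^{3/2}\sqrt D}{10k^2}.
\]
Use \eqref{eq:alpha} and $k!\ge(k/e)^k$, and absorb the fixed powers of $k$ into $c^k$. This proves the theorem.\qed

\subsection{Proof of the upper bound in Theorem \ref{thm:mom}}\label{sec:upper}

For $k=1$, we have $\|T_1\|\le W\le\eps$. Let $k\ge2$, and put $\mu=P-Q$ and $T=T_k(P,Q)$. The total variation $|\mu|(B^d)$ is at most $2$.

We first reduce the dimension. The matrix $\Sigma=\int xx^\top d|\mu|$ has trace at most $2$. Let $\Pi$ project onto its top $d_0=\min\{d,\lceil\eps^{-4}\rceil\}$ eigenvectors, and let $\Pi'=I-\Pi$. Then $\Pi'\Sigma\Pi'\preceq2\eps^4I$. By Cauchy--Schwarz,
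\[
\|(\Pi'\otimes I\otimes\dots\otimes I)T\|^2\le\iint|\ip{\Pi'x}y|\,d|\mu|(x)\,d|\mu|(y)\le4\eps^2 .
\]
Thus $T'=\Pi^{\otimes k}T$ satisfies $\|T-T'\|\le2k\eps$. Apply Theorem~\ref{thm:dir} to $T'$ on the range of $\Pi$. We obtain $\zeta$ and $D$ with
\begin{equation}\label{eq:low}
\E\Big|\int\ip\zeta x^k\,d\mu(x)\Big|\ge c^kk^{k/2}\ell^{-3/2}\sqrt D\,\|T'\| .
\end{equation}

Next we truncate. Put $\lambda=\sqrt{8(\ell+k)}$. For $t\ge\lambda$,
\[
(t/\lambda)^k\le e^{k(t-\lambda)/\lambda}\le e^{\lambda(t-\lambda)/2}.
\]
For $x\in B^d$, the sub-Gaussian bound on $\zeta$ therefore gives
\begin{equation}\label{eq:tail}
\E\big[|\ip\zeta x|^k\,\mathbf 1\{|\ip\zeta x|>\lambda\}\big]\le2\lambda^ke^{-\lambda^2/4}\le4\lambda^{k-1}\eps .
\end{equation}
Let $\pi(t)$ be the point of $[-\lambda,\lambda]$ nearest to $t$. The function $\pi^k$ is $k\lambda^{k-1}$-Lipschitz, so
\[
\Big|\int\pi(\ip\zeta x)^k\,d\mu(x)\Big|\le k\lambda^{k-1}\|\zeta\|\,\eps .
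\]
Together with \eqref{eq:tail} and $\E\|\zeta\|\le\sqrt D$, this gives
\begin{equation}\label{eq:up}
\E\Big|\int\ip\zeta x^k\,d\mu(x)\Big|\le C^k\lambda^{k-1}\sqrt D\,\eps .
\end{equation}
The factor $\sqrt D$ cancels between \eqref{eq:low} and \eqref{eq:up}. Hence
\[
\|T\|\le2k\eps+C^kk^{-k/2}(\ell+k)^{(k-1)/2}\ell^{3/2}\eps\le C^k(1+\ell/k)^{(k+2)/2}\eps .
\]
This is the upper bound.\qed

\subsection{Proof of the lower bound in Theorem \ref{thm:mom}}\label{sec:lower}

Let $d=\lfloor2\log_2(1/\eps)\rfloor$, so that $d\ge\ell$ and $2^{d/2}\le1/\eps$.

We use the standard fact that a random symmetric tensor has a small spectral norm; see \cite{KT} for sharper estimates. Let $S$ be standard Gaussian in the space of symmetric tensors of order $k$, which has dimension $\binom{d+k-1}k\ge(d/k)^k$. Put $Y(z)=\ip S{z^{\otimes k}}$. For unit vectors $u,v$,
\[
\E(Y(u)-Y(v))^2=2-2\ip uv^k\le k\|u-v\|^2 .
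\]
The Sudakov--Fernique inequality gives $\E\max_{S^{d-1}}|Y|\le3\sqrt{kd}$, while $\E\|S\|\ge\frac12(d/k)^{k/2}$. After rescaling, there is therefore a deterministic $S$ with
\[
\max_{S^{d-1}}|Y|=1,\qquad \|S\|\ge\frac1{6k}\Big(\frac dk\Big)^{(k-1)/2}.
\]

Let $\psi$ be the uniform probability density on $\frac12B^d$. With the convention $\hat\mu(z)=\int e^{i\ip zx}\,d\mu(x)$, define $\mu$ by
\[
\hat\mu(z)=Y(z)\Big(\frac{i\sin(\|z\|/2k)}{\|z\|}\Big)^k\hat\psi(z).
\]

\emph{Support and total variation.} The function $\sin(\|z\|/2k)/\|z\|$ is a power series in $z\cdot z$, and $|\operatorname{Im}\sqrt{z\cdot z}|\le\|\operatorname{Im}z\|$ on $\mathbb C^d$. Thus $\hat\mu$ extends to an entire function bounded by a multiple of $(1+\|z\|)^ke^{\|\operatorname{Im}z\|}$. By the Paley--Wiener--Schwartz theorem, $\mu$ is supported in $B^d$. On $\R^d$, we have $\hat\mu(-z)=\overline{\hat\mu(z)}$ and $|\hat\mu|\le|\hat\psi|$. Hence $\mu$ has a real square-integrable density, and Plancherel's theorem gives
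\[
|\mu|(B^d)\le\operatorname{vol}(B^d)^{1/2}\|\psi\|_{L_2}=2^{d/2}\le1/\eps .
\]

\emph{Projections.} For a unit vector $v$,
\[
\hat\mu(tv)=Y(v)\big(i\sin(t/2k)\big)^k\hat\psi(tv).
\]
Now $i\sin(t/2k)$ is the Fourier transform of $\frac12(\delta_{1/2k}-\delta_{-1/2k})$. The projection of $\mu$ onto $v$ is therefore the convolution of this measure with a signed measure of total variation at most one. Its integral against a $1$-Lipschitz function is at most $1/(2k)$.

\emph{Moments.} The Taylor expansion of $\hat\mu$ begins with $i^kY(z)/(2k)^k$. So $\mu$ has total mass zero, and
\[
\int x^{\otimes k}\,d\mu=\frac{k!}{(2k)^k}\,S .
\]

The measure $\eps\mu$ has mass zero and total variation at most one. Adding a common multiple of $\delta_0$ to its positive and negative parts expresses it as $P-Q$, with $W(P,Q)\le\eps$. Hence
\[
\Omega_k(\eps)\ge\frac{(2e)^{-k}}{6k}\Big(\frac\ell k\Big)^{(k-1)/2}\eps .
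\]
The pair $P=(1-\eps)\delta_0+\eps\delta_{e_1}$, $Q=\delta_0$ also gives $\Omega_k(\eps)\ge\eps$. These two estimates prove the lower bound.\qed

\subsection{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:class}}\label{sec:sum}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We use $(k-1)!\le k^{k-1}\le e^k(k-1)!$. By \eqref{eq:mmd} and Theorem~\ref{thm:mom},
\[
\Omega_\kappa(\eps)^2\ge\sup_{k\ge1}b_k\Omega_k(\eps)^2\ge\sum_{k\ge1}2^{-k}b_k\Omega_k(\eps)^2\ge c\,\eps^2\mathcal B_\kappa(c\ell).
\]
For $k\le\ell$, Theorem~\ref{thm:mom} gives
\[
\Omega_k(\eps)^2\le C\eps^2\ell^3\,\frac{(C\ell)^{k-1}}{(k-1)!}.
\]
For $k>\ell$, we use the trivial bound $\Omega_k(\eps)^2\le4\le4e^{2k}\eps^2$. Summing with the weights $b_k$ proves the upper bound.

For the Gaussian profile,
\[
\mathcal B_\kappa(t)=\tau e^{-\tau}\sum_{j\ge0}\frac{(\tau t)^j}{j!\,(j+1)!},
\]
so $\log\mathcal B_\kappa(t)\sim2\sqrt{\tau t}$ as $t\to\infty$. This gives the last assertion.
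\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:class}]
If $\kappa$ is entire, then for every $r>0$ we have $b_k\le C_{\kappa,r}r^{k-1}$, and so $\mathcal B_\kappa(t)\le C_{\kappa,r}e^{rt}$. Theorem~\ref{thm:main} gives $\Omega_\kappa(\eps)=\eps^{1-o(1)}$.

If $\kappa$ is not entire, there is $r>0$ with $b_{j+1}\ge r^j$ for infinitely many $j$. For large such $j$, we have $\mathcal B_\kappa(j/r)\ge j^j/j!\ge e^{j/2}$. Hence $\Omega_\kappa(\eps)\ge c\,\eps^{1-cr}$ along a sequence tending to zero. This proves Part 1.

Parts 2 and 3 follow because $\mathcal B_\kappa$ has nonnegative coefficients. It grows polynomially only if $\kappa$ is a polynomial, and it is bounded only if $\kappa$ is affine. In the affine case, $\gamma_\kappa\le\sqrt{b_1}\,W$.
\end{proof}

\subsection{Proofs of Corollaries \ref{cor:mmd}, \ref{cor:hsic} and \ref{cor:net}}\label{sec:cors}

\begin{proof}[Proof of Corollary \ref{cor:mmd}]
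Part 1 is the triangle inequality for $\gamma_\kappa$, followed by Lemma~\ref{lem:basic}.

For Part 2, use symmetrization and apply Lemma~\ref{lem:CR} to the functions $\ip v{h_{\mathcal X}}$. This gives
\[
\E\sup_hW(h_{\mathcal X}\widehat P,h_{\mathcal X}P)\le C\big(\mathfrak R_m(\mathcal H_{\mathcal X})+m^{-1/2}\big).
\]
By Lemma~\ref{lem:basic} with $\eps=m^{-1/2}$,
\begin{equation}\label{eq:one}
\E\sup_h\gamma_\kappa(h_{\mathcal X}\widehat P,h_{\mathcal X}P)\le CA_m\big(\mathfrak R_m(\mathcal H_{\mathcal X})+m^{-1/2}\big).
\end{equation}
The same holds for the second sample, which bounds $\E\Delta$. Changing one observation changes $\Delta$ by at most $2\sqrt{\kappa(1)}/m$ or $2\sqrt{\kappa(1)}/n$. McDiarmid's inequality completes Part 2.

In Part 3, the population MMD vanishes. By \eqref{eq:mmd} and Jensen's inequality over the second sample, $\E\Delta\ge\sqrt{b_1}\,M$, where
\[
M=\E\sup_h\Big\|\int h_{\mathcal X}\,d(\widehat P-P)\Big\|.
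\]
The usual desymmetrization inequality gives $\mathfrak R_m(\mathcal H_{\mathcal X})\le2M+m^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:hsic}]
In the unit vector $z=(x,y)/\sqrt2$, the product kernel has profile $e^{2\tau(t-1)}$.

For Part 1, let $\mu$ be the joint law minus the product law, expressed in the variable $z$. Its first moment vanishes. For $k\ge2$, Section~\ref{sec:upper} uses the assumption on $W$ only to prove \eqref{eq:up}. It therefore suffices to verify that inequality and then sum as in Section~\ref{sec:sum}.

Fix $\zeta=(\zeta_1,\zeta_2)$, and put $U=\ip{\zeta_1}X/\sqrt2$ and $V=\ip{\zeta_2}Y/\sqrt2$. Let $H$ be the joint distribution function of $(U,V)$ minus the product of its marginals. The identity $|s-s'|=\int(\mathbf 1_{s\le t}-\mathbf 1_{s'\le t})^2\,dt$ gives $\mathcal V^2(U,V)=4\iint H^2$. By homogeneity, $\mathcal V(U,V)\le\|\zeta\|\eps$. Hoeffding's covariance identity and Cauchy--Schwarz now yield
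\[
\Big|\int\big(\pi(U)+\pi(V)\big)^k\,d\mu\Big|\le k^2(2\lambda)^{k-2}\iint_{[-\lambda,\lambda]^2}|H|\le k^2(2\lambda)^{k-1}\|\zeta\|\,\eps .
\]
The difference between $(U+V)^k$ and $(\pi(U)+\pi(V))^k$ is at most
\[
2^{k+1}\big(|U|^k\mathbf 1_{|U|>\lambda}+|V|^k\mathbf 1_{|V|>\lambda}\big).
\]
Its expectation over $\zeta$ is bounded by \eqref{eq:tail}, applied at $(x,0)/\sqrt2$ and $(0,y)/\sqrt2$. This proves \eqref{eq:up}.

For Part 2, note that Gaussian mean embeddings have norm at most one. The error in $\mathrm{HSIC}^{1/2}$ is therefore at most the sum of the MMD errors of the empirical joint law and of the two empirical marginals. Apply \eqref{eq:one} to each. The complexity of the concatenated class is at most $\mathfrak R_n(\mathcal H_{\mathcal X})+\mathfrak R_n(\mathcal H_{\mathcal Y})$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:net}]
Let $R=\Omega_\kappa(\eps)/\eps$, and let $f$ lie in the unit ball of the RKHS. The set $\mathcal C_R$ is convex and contains the constants. By the Hahn--Banach theorem, the uniform distance from $f$ to $\mathcal C_R$ is
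\[
\sup_\mu\Big(\int f\,d\mu-\sup_{g\in\mathcal C_R}\int g\,d\mu\Big),
\]
where $\mu$ ranges over the signed measures on the sphere with mass zero and total variation at most one. Write $2\mu=P-Q$. By Lemma~\ref{lem:basic}, the expression in parentheses is at most
\[
\tfrac12\big(\gamma_\kappa(P,Q)-R\,W(P,Q)\big)\le\tfrac12\Omega_\kappa(\eps).
\]
This proves the first inequality.

Conversely, suppose that every such $f$ is within $\eps$ of a member of $\mathcal C_{R'}$. Then $\gamma_\kappa\le R'W+2\eps$ on spheres. By Lemma~\ref{lem:basic}, this proves the second inequality.

For the Gaussian kernel, apply Theorem~\ref{thm:main}, with $\eps=\delta^2$ in the first inequality and $\eps=\delta$ in the second.
\end{proof}

\end{document}
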